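# A Truncation Proof for Accelerated and Sparse Personalized PageRank

Claude

*Autonomous unpublished manuscript*

## Abstract

Martínez-Rubio, Wirth, and Pokutta [MWP23] showed that their algorithm ASPR minimizes a quadratic over the nonnegative orthant with an accelerated dependence on the condition number, without leaving the support of the solution, whenever the Hessian is a symmetric positive-definite $M$-matrix. This class includes $\ell_1$-regularized personalized PageRank on undirected graphs. We give a short proof of their theorem, with the same hypotheses, tolerances, and conclusions, and we recover their time and space bounds in their cost model. The proof rests on one classical inequality: truncating a feasible point at the minimizer cannot increase the objective. It needs no invariant carried between rounds, no limit of an auxiliary algorithm, and no theory of inverses of $M$-matrices. The only result it imports is the textbook rate of accelerated gradient descent.

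## 1. Introduction

*Local graph clustering* looks for a well-connected set of vertices near a seed while reading only a small part of the graph. A standard approach is to round an approximate personalized PageRank vector [ACL06]. Fountoulakis et al. [FRS+19] cast this computation as an $\ell_1$-regularized problem and proved that the iterates of ISTA stay within the support of its solution. Fountoulakis and Yang [FY22] then asked whether such locality is compatible with acceleration. In response, [MWP23] introduced the accelerated sparse PageRank algorithm (ASPR), which applies to every problem

$$
\min_{x\in\mathbb R^n_{\ge0}}\Big\{g(x)\stackrel{\rm def}{=}\tfrac12\langle x,Qx\rangle-\langle b,x\rangle\Big\},\qquad 0\prec\alpha I\preccurlyeq Q\preccurlyeq LI,\quad Q_{ij}\le0\ \text{ for } i\ne j, \tag{1}
$$

with $Q$ symmetric. ASPR alternates between optimizing approximately over a set of coordinates and enlarging that set. Its main guarantee [MWP23, Theorem 7] says that the set stays inside the support $\mathcal S^*$ of the solution and keeps growing until an $\varepsilon$-minimizer is found.

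**A Shorter Proof.** We reprove this guarantee as Theorem 4. Its proof consists of Proposition 2 and three short paragraphs. The same proposition yields the guarantees of the exact algorithm CDPR [MWP23] and of the conjugate gradient variant CASPR [MWP-talk]. Table 1 lists the bounds. The algorithms and the bounds are due to those authors, and our contribution is the analysis.

**Problem Structure.** Earlier analyses compare points at which the gradient vanishes, or is nonpositive, on the current set of coordinates. Such comparisons are valid only for suitable sets, so one must show round by round that the algorithm produces suitable sets. We instead compare the *constrained* minimizers on faces of the orthant, which are ordered for *all* nested faces. The order relations in the theorem are then available at the outset, and positivity and stationarity follow from them.

*Table 1: Bounds proved here for Problem (1), in the notation and cost model of Section 1.2.*

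| Method | Time complexity | Space complexity |
|---|---|---|
| CDPR (Theorem 3) | $O(\lvert\mathcal S^*\rvert^3+\lvert\mathcal S^*\rvert\,\mathrm{vol}(\mathcal S^*))$ | $O(\lvert\mathcal S^*\rvert^2)$ |
| ASPR (Theorem 5) | $\widetilde O(\lvert\mathcal S^*\rvert\,\widetilde{\mathrm{vol}}(\mathcal S^*)\sqrt{L/\alpha}+\lvert\mathcal S^*\rvert\,\mathrm{vol}(\mathcal S^*))$ | $O(\lvert\mathcal S^*\rvert)$ |
| CASPR (Corollary 6) | $\widetilde O(\lvert\mathcal S^*\rvert\,\widetilde{\mathrm{vol}}(\mathcal S^*)\min\{\sqrt{L/\alpha},\lvert\mathcal S^*\rvert\}+\lvert\mathcal S^*\rvert\,\mathrm{vol}(\mathcal S^*))$ | $O(\lvert\mathcal S^*\rvert)$ |

### 1.1. Other Related Works

The geometric proposition of [MWP23] is proved by an induction along an infinite run of projected gradient descent, a passage to the limit, and a second iteration through growing subspaces. A separate lemma handles inexact points, and termination is obtained by comparing the progress of a gradient step with the progress available in the current subspace. We use none of these steps.

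The closest simplifications we know concern other active-set methods for PageRank. Wei and Yang [WY26, Lemmas 4.2–4.4 and Section 5] use the entrywise nonnegativity of the inverses of principal submatrices, one induction to keep the restricted solutions positive with a margin, and another to keep the active set in $\mathcal S^*$. Zhou [Zho26, Theorem 7] gives a compact proof of safe expansion for exact restricted solves. It is an induction over the sets the method can reach, and it uses inverse positivity and the fact that Schur complements are again $M$-matrices. Proposition 2 replaces these inductions and matrix facts, and it covers inexact points with no further argument. These works also prove results that we do not address, including residual guarantees and faster running times for PageRank; see also [CWY26, LXYZ26].

Our ingredients are classical. Growing an active set for complementarity problems with nonpositive off-diagonal entries goes back to Chandrasekaran [Cha70], and the underlying order structure is developed by Cottle and Pang [CP78]. The truncation argument is that of Topkis [Top78] for submodular minimization, and Property 1 of Proposition 2 is a special case of his monotonicity theorem. We prove what we need. Our stopping estimate is the usual gradient bound for strongly convex functions, which is also used for PageRank in [Zho26, Lemma 9].

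### 1.2. Preliminaries

Throughout, $g$ is as in (1), $b\in\mathbb R^n$ is arbitrary, and $\kappa\stackrel{\rm def}{=}L/\alpha$. Norms are Euclidean, inequalities between vectors are coordinatewise, and $\wedge,\vee$ denote the coordinatewise minimum and maximum. For $S\subseteq[n]$, we write $\mathbb 1_S$ for its indicator vector and $\nabla_Sg$ for the gradient restricted to $S$, and we define

$$
C_S\stackrel{\rm def}{=}\{x\ge0\mid \operatorname{supp}(x)\subseteq S\},\qquad z^S\stackrel{\rm def}{=}\arg\min_{x\in C_S}g(x).
$$

The solution of (1) is $x^*\stackrel{\rm def}{=}z^{[n]}$, and $\mathcal S^*\stackrel{\rm def}{=}\operatorname{supp}(x^*)$. A point $x\ge0$ is an $\varepsilon$-minimizer if $g(x)-g(x^*)\le\varepsilon$. By strong convexity, each $z^S$ is unique and

$$
g(x)-g(y)\le\langle\nabla g(x),x-y\rangle-\tfrac\alpha2\|x-y\|^2\qquad\text{for all }x,y, \tag{2}
$$

$$
\tfrac\alpha2\|y-z^S\|^2\le g(y)-g(z^S)\qquad\text{for all }y\in C_S. \tag{3}
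$$

Let $\mathrm{vol}(S)\stackrel{\rm def}{=}\mathrm{nnz}(Q_{:,S})$ and $\widetilde{\mathrm{vol}}(S)\stackrel{\rm def}{=}\mathrm{nnz}(Q_{S,S})$. We follow the cost accounting of [MWP23], made explicit as follows. Arithmetic is exact, and the set $B\stackrel{\rm def}{=}\{i\mid b_i>0\}$ is given as a list. At a point $x$ supported on $S$, computing $\nabla_Sg(x)$ costs $O(\widetilde{\mathrm{vol}}(S))$. A *scan*, which lists the indices $i\notin S$ with $\nabla_ig(x)<0$, costs $O(\mathrm{vol}(S)+|B|)$. Space counts the vectors and index sets that the algorithm keeps, and not the entries of $Q$. Appendix B discusses an implementation. Complexity statements assume $\mathcal S^*\neq\emptyset$, since otherwise the algorithms stop immediately, and $\widetilde O$ hides logarithmic factors.

## 2. Personalized PageRank with $\ell_1$-Regularization

Consider a connected undirected graph with adjacency matrix $A$ and degree matrix $D$, a distribution $s$ on its vertices, and parameters $\alpha\in(0,1)$ and $\rho>0$. The $\ell_1$-regularized PageRank problem has a nonnegative solution [FRS+19], and its penalty is linear on the orthant. It is therefore the instance of (1) with $L=1$ and

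$$
Q=\alpha I+\tfrac{1-\alpha}{2}\big(I-D^{-1/2}AD^{-1/2}\big),\qquad b=\alpha\big(D^{-1/2}s-\rho D^{1/2}\mathbb 1\big).
$$

From now on we work with the general problem.

### 2.1. Accelerated Projected Gradient Descent (APGD)

APGD on $C_S$, started at $y^{(0)}=w^{(0)}=x\in C_S$, is the iteration

$$
y^{(k+1)}=\operatorname{Proj}_{C_S}\big(w^{(k)}-\tfrac1L\nabla g(w^{(k)})\big),\qquad w^{(k+1)}=y^{(k+1)}+\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1}\big(y^{(k+1)}-y^{(k)}\big).
$$

It only involves the coordinates in $S$.

**Fact 1 (Convergence rate of APGD** [Bec17, Theorem 10.42]**).** *It holds that $g(y^{(k)})-g(z^S)\le(1-1/\sqrt\kappa)^kE$, where $E=g(x)-g(z^S)+\frac\alpha2\|x-z^S\|^2$.*

By (3) and (2), $\alpha\|x-z^S\|^2\le E\le\|\nabla_Sg(x)\|\,\|x-z^S\|$, so $E\le\|\nabla_Sg(x)\|^2/\alpha$. Hence accuracy $\hat\varepsilon$ is reached after the computable number of iterations

$$
\Big\lceil\sqrt\kappa\,\log\Big(1+\frac{\|\nabla_Sg(x)\|^2}{\alpha\hat\varepsilon}\Big)\Big\rceil. \tag{4}
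$$

### 2.2. The Geometry of Truncation

The next proposition is the only place where we use the signs of the entries of $Q$.

**Proposition 2.** *Let $R\subseteq[n]$ be arbitrary and let $z=z^R$. Then*

$$
g(u\wedge z)\le g(u)\qquad\text{for all }u\in C_R. \tag{5}
$$

*Consequently:*

1. *$z^S\le z$ for every $S\subseteq R$.*
2. *If $0\le x\le z$, $i\in R$, and $\nabla_ig(x)<0$, then $z_i>0$.*

**Proof.** The vectors $p=u-u\wedge z$ and $q=z-u\wedge z$ are nonnegative and have disjoint supports, and $u\vee z=u\wedge z+p+q$. Expanding $g$ around $u\wedge z$ gives

$$
g(u\wedge z)+g(u\vee z)-g(u)-g(z)=\langle p,Qq\rangle\le0. \tag{6}
$$

Since $u\vee z\in C_R$, we have $g(u\vee z)\ge g(z)$, and (5) follows.

For Property 1, the point $z^S\wedge z$ lies in $C_S$ and by (5) is no worse than $z^S$. By uniqueness, it equals $z^S$.

For Property 2, suppose $z_i=0$. For every $\eta>0$ we have $(x+\eta e_i)\wedge z=x$, so $g(x)\le g(x+\eta e_i)$ by (5). Thus $\nabla_ig(x)\ge0$, a contradiction. $\blacksquare$

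### 2.3. Algorithmic Intuition

The algorithms below build sets $\emptyset=S^{(-1)}\subseteq S^{(0)}\subseteq\cdots$ and aim at the points

$$
x^{(*,t)}\stackrel{\rm def}{=}z^{S^{(t-1)}}\quad(t\ge0),\qquad x^{(*,-1)}\stackrel{\rm def}{=}0.
$$

By Property 1, these points are nondecreasing and bounded by $x^*$, *however the sets are chosen*. An iterate that lies below its target therefore lies below every later target and below $x^*$. By Property 2, a negative gradient coordinate at that iterate is a certificate that never expires: once added, the coordinate is positive in every later target and in $x^*$.

It matters that $z^S$ is the constrained minimizer. For $Q=\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$ and $b=(1,-2)$, the unconstrained minimizers on the coordinate sets $\{1\}$ and $\{1,2\}$ are $(\frac12,0)$ and $(0,-1)$, so the analogue of Property 1 fails.

## 3. Conjugate Directions for PageRank

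**Algorithm 1** (CDPR [MWP23]). Set $x^{(0)}=0$. For $t=0,1,\dots$:

1. If $\nabla g(x^{(t)})\ge0$, set $T=t$ and return $x^{(T)}$. Otherwise choose $i$ with $\nabla_ig(x^{(t)})<0$ and set $S^{(t)}=S^{(t-1)}\cup\{i\}$.
2. Obtain $d^{(t)}$ by $Q$-orthogonalizing $e_i$ against $d^{(0)},\dots,d^{(t-1)}$.
3. Let $x^{(t+1)}$ minimize $g$ on the line $x^{(t)}+\mathbb R\,d^{(t)}$.

**Theorem 3.** *For Problem (1), the iterates of Algorithm 1 satisfy $x^{(t)}=x^{(*,t)}$ and $\operatorname{supp}(x^{(t)})=S^{(t-1)}$, and $0=x^{(0)}\le\dots\le x^{(T)}=x^*$. The time complexity is $O(|\mathcal S^*|^3+|\mathcal S^*|\,\mathrm{vol}(\mathcal S^*))$ and the space complexity is $O(|\mathcal S^*|^2)$.*

The proof is in Appendix A. The next section does not depend on it.

## 4. Accelerated Sparse PageRank

**Algorithm 2** (ASPR [MWP23]). Given $\varepsilon>0$, set $x^{(0)}=0$. For $t=0,1,\dots$:

1. Set $S^{(t)}=S^{(t-1)}\cup\{i\mid\nabla_ig(x^{(t)})<0\}$. If $S^{(t)}=S^{(t-1)}$, set $T=t$ and return $x^{(T)}$.
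2. Set $\delta_t=\sqrt{\dfrac{\varepsilon\alpha}{(1+|S^{(t)}|)L^2}}$ and $\hat\varepsilon_t=\dfrac{\alpha\delta_t^2}{2}$.
3. Run APGD from $x^{(t)}$ to obtain $\bar x^{(t+1)}\in C_{S^{(t)}}$ with $g(\bar x^{(t+1)})-g(x^{(*,t+1)})\le\hat\varepsilon_t$.
4. Set $x^{(t+1)}=0\vee(\bar x^{(t+1)}-\delta_t\mathbb 1)$.

The following theorem uses Step 3 only through its stated accuracy. In particular, it covers the form of APGD used in [MWP23].

**Theorem 4.** *For Problem (1) and every $t\in\{0,\dots,T\}$, Algorithm 2 satisfies:*

1. *$x_i^{(*,t)}>0$ if and only if $i\in S^{(t-1)}$, and $\nabla_ig(x^{(*,t)})=0$ for all $i\in S^{(t-1)}$.*
2. *$x^{(t)}\le x^{(*,t)}\le x^*$ and $x^{(*,t-1)}\le x^{(*,t)}$.*
3. *$S^{(t)}\subseteq\mathcal S^*$, and either $S^{(t-1)}\subsetneq S^{(t)}$ or $x^{(t)}$ is an $\varepsilon$-minimizer.*

*In particular, $T\le|\mathcal S^*|$ and the output is an $\varepsilon$-minimizer.*

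**Proof.** Write $S=S^{(t-1)}$, $z=x^{(*,t)}$, $x=x^{(t)}$, $\bar x=\bar x^{(t)}$, and $\delta=\delta_{t-1}$. For $t=0$, take $\bar x=0$ and define $\delta$ by the formula in Step 2. By Step 3 and (3),

$$
\operatorname{supp}(\bar x)\subseteq S\qquad\text{and}\qquad\|\bar x-z\|\le\delta. \tag{7}
$$

*Order.* By (7), $\bar x-\delta\mathbb 1\le z$. As $z\ge0$, this gives $x\le z$. The other inequalities of Statement 2 are instances of Proposition 2.1.

*Support.* Each $i\in S$ was added because $\nabla_ig(x^{(k)})<0$ for some $k<t$, and $0\le x^{(k)}\le x^{(*,k)}\le z$ by Statement 2. Proposition 2.2 with $R=S$ gives $z_i>0$. The constraint on coordinate $i$ is thus inactive, so $\nabla_ig(z)=0$. Since $z$ vanishes outside $S$, Statement 1 holds. Likewise, each $i\in S^{(t)}$ has a negative gradient at an iterate below $x^*$, and Proposition 2.2 with $R=[n]$ gives $S^{(t)}\subseteq\mathcal S^*$.

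*Accuracy.* Suppose $S^{(t)}=S$. For $i\notin S$ we then have $\nabla_ig(x)\ge0$ and $x_i-x_i^*=-x_i^*\le0$. Dropping these coordinates from the inner product in (2) yields

$$
g(x)-g(x^*)\le\|\nabla_Sg(x)\|\,\|x-x^*\|-\tfrac\alpha2\|x-x^*\|^2\le\frac{\|\nabla_Sg(x)\|^2}{2\alpha}.
$$

By Statement 1, $\|\nabla_Sg(x)\|\le L\|x-z\|$. Taking positive parts does not increase the distance to $z\ge0$, so (7) gives $\|x-z\|\le\|\bar x-\delta\mathbb 1_S-z\|\le(1+\sqrt{|S|})\,\delta$. Therefore

$$
g(x)-g(x^*)\le\frac{L^2(1+\sqrt{|S|})^2\delta^2}{2\alpha}\le\frac{L^2(1+|S|)\,\delta^2}{\alpha}=\varepsilon.
$$

This proves Statement 3. Every round before the last adds an element of $\mathcal S^*$, so $T\le|\mathcal S^*|$. $\blacksquare$

**Theorem 5 (Computational complexities).** *Let $\Lambda\stackrel{\rm def}{=}\log\big(2\kappa|\mathcal S^*|(1+L\|x^*\|^2/\varepsilon)\big)$. For Problem (1), Algorithm 2 runs in time*

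$$
O\big(|\mathcal S^*|\,\widetilde{\mathrm{vol}}(\mathcal S^*)\sqrt{\kappa}\,\Lambda+|\mathcal S^*|\,\mathrm{vol}(\mathcal S^*)\big)
$$

*and space $O(|\mathcal S^*|)$.*

**Proof.** By Theorem 4, $0\le x^{(t)}\le x^{(*,t+1)}\le x^*$ and $\nabla_{S^{(t)}}g(x^{(*,t+1)})=0$. Hence $\|\nabla_{S^{(t)}}g(x^{(t)})\|\le L\|x^*\|$, and by (4) each call to APGD takes $O(\sqrt\kappa\,\Lambda)$ iterations. There are at most $|\mathcal S^*|$ calls and $|\mathcal S^*|+1$ scans. Since $B=S^{(0)}\subseteq S^{(t)}\subseteq\mathcal S^*$, an iteration costs $O(\widetilde{\mathrm{vol}}(\mathcal S^*))$ and a scan costs $O(\mathrm{vol}(\mathcal S^*))$. The algorithm keeps a constant number of vectors and index sets, all supported in $\mathcal S^*$. $\blacksquare$

### 4.1. Variants

CASPR [MWP-talk] replaces Step 3 by conjugate gradients on the system $Q_{S,S}\,y=b_S$, where $S=S^{(t)}$. We start it at $x^{(t)}_S$, stop it once the residual has norm at most $\alpha\delta_t$, and extend the result by zeros.

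**Corollary 6.** *For Problem (1), CASPR satisfies Theorem 4. It satisfies Theorem 5 with $\sqrt\kappa\,\Lambda$ replaced by $\min\{\sqrt\kappa\,\Lambda,|\mathcal S^*|\}$.*

The proof is in Appendix A.

**Remark 7.** The quadratic form of $g$ entered the proof of Theorem 4 only through (6). That theorem therefore holds, with the same proof, for every $\alpha$-strongly convex $g:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient that is submodular, meaning $g(u\wedge v)+g(u\vee v)\le g(u)+g(v)$ for all $u,v$. The running time then depends on the cost of its gradients.

## 5. Conclusion

Inequality (5) orders the minimizers on nested faces and makes negative gradient coordinates below them safe to add. This accounts for the sparsity of ASPR, and strong convexity and smoothness account for its accuracy.

## Appendix A. Proofs for the Conjugate Methods

Unlike APGD, these methods ignore the constraints. A short induction checks that they nevertheless aim at $x^{(*,t+1)}$.

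**Proof of Theorem 3.** Suppose that, for all $k\le t$, we have $x^{(k)}=x^{(*,k)}$ and $\operatorname{supp}(x^{(k)})=S^{(k-1)}$. This holds for $t=0$. Then $\nabla_{S^{(t-1)}}g(x^{(t)})=0$. If the algorithm stops, $x^{(t)}$ satisfies the optimality conditions of (1), so it equals $x^*$.

Otherwise the chosen index is new, and $d^{(0)},\dots,d^{(t)}$ is a $Q$-orthogonal basis of $V=\operatorname{span}\{e_j\mid j\in S^{(t)}\}$. In this basis $g$ is separable on $V$, so the line searches make $x^{(t+1)}$ the minimizer of $g$ on $V$. Every $j\in S^{(t)}$ has a negative gradient at some $x^{(k)}=x^{(*,k)}\le x^{(*,t+1)}$, so $x_j^{(*,t+1)}>0$ by Proposition 2. Thus $x^{(*,t+1)}$ is also the minimizer on $V$, which completes the induction.

By Proposition 2, the iterates are nondecreasing and bounded by $x^*$, and $B\subseteq\mathcal S^*$. There are therefore $|\mathcal S^*|$ expansions. Each takes one scan, one reading of a column of $Q$, and $O(|\mathcal S^*|^2)$ operations for the orthogonalization and the line search. The stored directions take $O(|\mathcal S^*|^2)$ space. $\blacksquare$

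**Proof of Corollary 6.** The proof of Theorem 4 used Step 3 only through (7). Suppose (7) holds at all indices up to $t$, and let $S=S^{(t)}$. The proof of Statement 1 at index $t+1$ involves only the iterates $x^{(0)},\dots,x^{(t)}$. Hence $\nabla_Sg(x^{(*,t+1)})=0$, that is, $y^*=x_S^{(*,t+1)}$ solves $Q_{S,S}\,y=b_S$. A residual of norm at most $\alpha\delta_t$ then implies $\|y-y^*\|\le\delta_t$, which is (7) at index $t+1$.

Conjugate gradients keeps a constant number of vectors and uses one product with $Q_{S,S}$ per step. It is exact after at most $|S|$ steps. After $k$ steps, its error in the $Q_{S,S}$-norm is at most $2\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^k$ times the initial one [Saa03, Sections 6.7 and 6.11]. Since $0\le x^{(t)}\le x^{(*,t+1)}\le x^*$, the residual after $k$ steps has norm at most $2Le^{-k/\sqrt\kappa}\|x^*\|$. So $O(\min\{\sqrt\kappa\,\Lambda,|\mathcal S^*|\})$ steps suffice, and the remaining costs are those in Theorem 5. $\blacksquare$

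## Appendix B. On the Cost Model

For ASPR and CASPR, the accounting of Section 1.2 can be realized with every operation and every auxiliary word counted, at the price of a factor $O(\log(2|\mathcal S^*|))$ in time. Assume that the columns of $Q$ are arrays, initially sorted by row index, that may be permuted in place, and that entries of $b$ can be read in constant time.

Keep the current set $S$ sorted. Split each column $j\in S$ into a head, holding its rows in $S$, and a sorted tail, holding the other rows. When $S$ grows, one right-to-left sweep of swaps per column restores this arrangement.

A restricted gradient reads only the heads. A scan merges the tails using a heap of $|S|$ pointers. This produces the values $\nabla_ig(x)$ one at a time, so only the indices of negative values need to be stored, and these lie in $\mathcal S^*$. A row $i\notin S$ that appears in no tail has $\nabla_ig(x)=-b_i\ge0$, because $B\subseteq S$ after the first round. Each entry read costs $O(\log(2|S|))$ time, and the auxiliary space is $O(|\mathcal S^*|)$.

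If $Q$ is read-only, one can instead copy $Q_{S,S}$, which takes $O(\widetilde{\mathrm{vol}}(\mathcal S^*))$ further words.
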